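# Large deviations of the shifted index numbers at finite N: many barriers and Hölder potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a β-ensemble of $N$ eigenvalues in a confining Hölder potential, and the numbers of eigenvalues to the left of $p$ barriers whose positions and inverse spacings are bounded by a power of $N$. For fixed $\beta>0$ and large $N$, we prove that the Coulomb fluid rate function $\Psi$ gives: (i) upper and lower bounds $(1\pm1/N)\exp(-\beta N^2\inf\Psi)$ for every event concerning these numbers, once the event is enlarged or shrunk by $O(\log^2N)$ eigenvalues, uniformly in $p$; (ii) the probability $P$ of any prescribed counts, through $\sqrt{-\log P}=N\sqrt{\beta\Psi}+O(p\log^{5/2}N)$, including gaps and both tails of the extreme eigenvalues. The potential may depend on $N$, with polynomially bounded Hölder constants. In that class the order $\log^2N$ in (i) is optimal.

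## 1. Introduction

The eigenvalues of a random matrix are among the few strongly correlated variables whose order statistics can be studied in detail. A convenient observable is the shifted index number (SIN) $\mathcal N_x$, the number of eigenvalues to the left of $x$. Extending the calculation for $x=0$ in [2], Pérez Castillo [1] obtained for the Gaussian ensemble
$$
\mathbb P(\mathcal N_x=cN)\approx e^{-\beta N^2\Psi(c,x)}\tag{1}
$$
by a saddle-point argument, and expressed $\Psi$ through elliptic integrals. He found that (1), formally expanded at $c=1/N$ and $c=0$, reproduces both tails of the smallest eigenvalue [3, 4]. He proposed general potentials and pairs of eigenvalues as further problems.

For fixed $c$ and $x$, the theorem of Ben Arous and Guionnet [5] justifies the exponent in (1) up to $o(N^2)$. See [6, 7] for recent results on counts and on varying $\beta$. General concentration inequalities [8] have an error of order $N\log N$ in the exponent, which hides deviations of fewer than about $\sqrt N$ eigenvalues.

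Much finer results are known in particular regimes. Borot and Guionnet [9] give complete expansions at fixed filling fractions for analytic, off-critical potentials. Fluctuations and optimal rigidity are known for regular one-cut analytic potentials [10, 11], and refined counting asymptotics for the circular ensemble [12]. Deviations of counts, gaps and extreme points have been studied for the classical ensembles and their scaling limits [13–17].

Here we prove versions of (1) that do not distinguish between regimes. They are inequalities at finite $N$, for any number of barriers, with explicit dependence on $\beta$. Nothing is assumed about the shape of the equilibrium measure, which may have many cuts or be critical. For fixed $\beta$ and boundedly many barriers, they show that the exponent in (1) is asymptotically exact whenever $N^2\Psi\gg\log^5N$. The results just cited remain sharper within their own regimes.

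Two ingredients come from earlier work. The use of weighted Lagrange polynomials under the Gibbs measure is due to Ameur [18]. The passage from bounds on a polynomial and its derivative to a $\log^2N$ discrepancy of its zeros follows Blatt [19] and Totik [20]. Our main step is to apply these ideas after reweighting the ensemble by a *convex function* of the counts, chosen to be the relaxed rate function itself. This avoids any union bound over the values of the counts.

Section 2 gives the definitions and results. Section 3 compares the eigenvalues with the Coulomb fluid. Section 4 treats general events, and Section 5 exact counts and extreme eigenvalues. Section 6 proves optimality, and Section 7 concludes. Two estimates on potentials are left to the Appendix.

## 2. Model definitions and results

Let $N\ge2$ and $\beta>0$. Let $\Sigma\subseteq\mathbb R$ be a closed interval, possibly unbounded, and let $V:\Sigma\to\mathbb R$ be continuous. The eigenvalues have joint density on $\Sigma^N$ proportional to
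$$
e^{-\beta N\sum_iV(\lambda_i)}\prod_{i<j}|\lambda_i-\lambda_j|^\beta .
$$
The Gaussian ensemble of [1] has $\Sigma=\mathbb R$ and $V(\lambda)=\lambda^2/2$.

Barriers $x_1<\dots<x_p$ in $\Sigma$, with $p\ge1$, divide it into closed cells $\Sigma_0,\dots,\Sigma_p$, numbered from the left. Put
$$
\mathcal N_x=\#\{i:\lambda_i\le x\},\qquad \mathbf C=N^{-1}(\mathcal N_{x_1},\dots,\mathcal N_{x_p}).
$$
For a probability measure $\mu$ on $\Sigma$, define
$$
\mathcal E(\mu)=-\iint\log|x-y|\,d\mu(x)\,d\mu(y),\qquad I(\mu)=\int V\,d\mu+\tfrac12\mathcal E(\mu)-\Omega,
$$
where $\Omega$ makes $\min I=0$, and $I(\mu)=\infty$ if $\int V\,d\mu=\infty$. The rate function is
$$
\Psi(\mathbf c)=\inf\{I(\mu):\ \mu(-\infty,x_j]=c_j\text{ for all }j\}.
$$
It vanishes at the vector $\mathbf c_\star$ given by the equilibrium measure. For the Gaussian ensemble and $p=1$, it is the function $\Psi(c,x)$ of [1].

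We assume that there are numbers $0<\delta\le R$ with the following properties.

**(H1)** The barriers and the finite endpoints of $\Sigma$ lie in $[-R,R]$, and every cell has length at least $\delta$.

**(H2)** $|V(x)-V(y)|\le1/N$ for $x,y\in\Sigma\cap[-64R,64R]$ with $|x-y|\le\delta$.

**(H3)** On each unbounded end of $\Sigma$, $V(x)-2\log|x|$ is nondecreasing in $|x|$ for $|x|\ge R$.

**(H4)** $N\ge C_0\kappa\ell$, where $C_0$ is a sufficiently large absolute constant and
$$
\ell=\log(NR/\delta),\qquad \kappa=1+1/\beta .
$$

All the data may depend on $N$. The basic example is a fixed $\beta$ and a fixed potential that satisfies (H3) and is locally Hölder, with a fixed exponent and constants of polynomial growth. This includes every confining polynomial. If $|x_j|\le N^A$ and the cells have length at least $N^{-A}$, the hypotheses then hold for large $N$ with $\ell=O(\log N)$.

**Theorem 1.** *Assume (H1)–(H4). There is an absolute constant $C_1$ such that, with*
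$$
\varepsilon=C_1\kappa\ell^2/N,\qquad \Psi_\varepsilon(\mathbf c)=\inf_{|\mathbf c'-\mathbf c|_\infty\le\varepsilon}\Psi(\mathbf c'),
$$
*we have*
$$
\mathbb E\,e^{\beta N^2\Psi_\varepsilon(\mathbf C)}\le1+1/N,\tag{2}
$$
$$
\mathbb P(|\mathbf C-\mathbf c|_\infty\le\varepsilon)\ge(1-1/N)\,e^{-\beta N^2\Psi(\mathbf c)}\qquad\text{for all }\mathbf c\in\mathbb R^p.\tag{3}
$$
*Consequently, for every $B\subseteq\mathbb R^p$,*
$$
(1-1/N)\,e^{-\beta N^2\inf_{B^-}\Psi}\le\mathbb P(\mathbf C\in B)\le(1+1/N)\,e^{-\beta N^2\inf_{B^+}\Psi}.\tag{4}
$$
*Here $B^-$ and $B^+$ consist of the points whose closed $\varepsilon$-ball in the maximum norm is contained in $B$, or meets $B$, respectively.*

The lower bound in (4) is empty for a thin set, such as a single value of the counts. The next theorem covers these sets.

**Theorem 2.** *Assume (H1)–(H4), and put $K=p\kappa^{3/2}\ell^{5/2}$. Let $B$ be any nonempty set of vectors $\mathbf k/N$ with integers $0\le k_1\le\dots\le k_p\le N$. Then, with an absolute constant $C$,*
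$$
\Big|\sqrt{-\beta^{-1}\log\mathbb P(\mathbf C\in B)}-N\sqrt{\min\nolimits_B\Psi}\,\Big|\le CK .
$$

**Proposition 3.** *Fix $\beta>0$, $\Sigma=[-1,1]$ and one barrier at $0$. There are potentials $V_N$, with Lipschitz constants bounded by a power of $N$, for which*
$$
\mathbb P\big(|\mathcal N_0-Nc_\star|\le\log^2N\big)\to0 .
$$
*Thus $\ell^2$ cannot be replaced by $o(\ell^2)$ in Theorem 1.*

## 3. Coulomb fluid approach

By rescaling we take $R=1$. Write $\Sigma'=\Sigma\cap[-64,64]$, $\eta=\delta/N^3$ and
$$
u_\mu(z)=\int\log|z-y|\,d\mu(y).
$$
The letter $C$ denotes an absolute constant that may change from line to line. We use four classical facts.

**(F) Frostman's theorem** [21, Theorem I.1.3]. Let $W$ be lower semicontinuous on a closed interval and finite on a set of positive capacity, with $W(x)-\log|x|\to\infty$ at unbounded ends. Then $\int W\,d\mu+\frac12\mathcal E(\mu)$ has a unique minimiser among probability measures. It has compact support and finite energy. For some constant $F$, it satisfies $u_\mu\le W-F$ quasi-everywhere on the interval and $u_\mu\ge W-F$ on its support.

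**(D) Domination principle** [21, Theorem II.3.2]. Let $\mu,\nu$ be compactly supported probability measures, with $\mu$ of finite energy. If $u_\nu\le u_\mu+b$ holds $\mu$-almost everywhere, it holds on $\mathbb C$.

**(BW) Bernstein–Walsh inequality.** If $u_\nu\le b$ quasi-everywhere on a compact interval $J$, then
$$
u_\nu(z)\le b+C\sqrt{\operatorname{dist}(z,J)/|J|}.
$$
This follows from (D) with $\mu$ the arcsine law of $J$. In particular, if $|J|=\delta$, a real-rooted polynomial $Q$ of degree at most $N$ satisfies $|Q|\le C\max_J|Q|$ within distance $N\eta$ of $J$.

**(M) Markov's polynomial inequality.** If $\deg Q\le N$ and $|J|=\delta$, then $\max_J|Q'|\le2N^2\delta^{-1}\max_J|Q|$. Hence $|Q|\ge\frac12\max_J|Q|$ on a subinterval of length $\delta/(4N^2)$.

### 3.1. Rewriting the rate function with multipliers

The functional $I$ is convex and has compact level sets for weak convergence. Measures in these level sets have no atoms, so the constraints are continuous on them. Hence $\Psi$ is convex and lower semicontinuous. It is finite exactly when $0\le c_1\le\dots\le c_p\le1$, and the infimum defining it is then attained.

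For $\mathbf m\in\mathbb R^p$, define
$$
W_{\mathbf m}=V-\sum_jm_j\mathbf 1_{(-\infty,x_j]}
$$
away from the barriers. At a barrier, give it the smaller of its one-sided limits. Let $\mu_{\mathbf m}$ be the minimiser provided by (F), and put $c_j(\mathbf m)=\mu_{\mathbf m}(-\infty,x_j]$. Thus $\mu_0$ is the equilibrium measure.

The maximum in
$$
\Lambda(\mathbf m)=\max_{\mathbf c}\,[\mathbf m\cdot\mathbf c-\Psi(\mathbf c)]
$$
is attained only at $\mathbf c(\mathbf m)$. Therefore $\Lambda$ is differentiable, with
$$
\nabla\Lambda(\mathbf m)=\mathbf c(\mathbf m),\qquad\Lambda(0)=0.\tag{5}
$$

### 3.2. The saddle-point equations

Fix $\mathbf m$, and write $W,\mu,F$ for the corresponding objects. By (H1) and (H2), each $y\in\Sigma'$ belongs to a closed interval $J_y\subseteq\Sigma'$ of length $\delta$, contained in one cell, such that
$$
|W-W(y)|\le1/N\quad\text{in the interior of }J_y.\tag{6}
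$$
The size of $\mathbf m$ does not enter (6). This is why all the estimates below are uniform in $\mathbf m$.

**Lemma 4.** *We have $u_\mu\le W-F$ everywhere on $\Sigma$, with equality on $\operatorname{supp}\mu$. The support lies in $[-32,32]$. Moreover,*
$$
u_\mu(z)\le W(y)-F+C/N\qquad(y\in\Sigma',\ |z-y|\le N\eta),\tag{7}
$$
*and every interval of length $N\eta$ has $\mu$-mass at most $C/N$.*

*Proof.* For the first assertion, apply (F) and (BW) on intervals shrinking to $y$ from a side on which $W$ is continuous at $y$. Applying (BW) on $J_y$ gives (7).

For the support, let $x$ be a point of $\operatorname{supp}\mu$ of largest modulus. Suppose $x>2$, the case $x<-2$ being symmetric. For $1<y\le2$, (H3) gives
$$
2\log(x/2)\le W(x)-W(y)\le u_\mu(x)-u_\mu(y)\le\log(2x)-u_\mu(y).
$$
The average of $u_\mu$ against the arcsine law of $[1,2]$ is at least $\log(1/4)$. Thus $x^2/4\le8x$, that is, $x\le32$.

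Finally, for $y\in\operatorname{supp}\mu$, (7) gives
$$
\frac CN\ge u_\mu(y+iN\eta)-u_\mu(y)\ge\frac{\log2}{2}\,\mu[y-N\eta,y+N\eta].\qquad\square
$$

### 3.3. The saddle-point equations for the eigenvalues

For distinct points $\lambda_i$, put
$$
q(z)=\prod_i(z-\lambda_i),\qquad Q_i(z)=\frac{q(z)}{(z-\lambda_i)q'(\lambda_i)},\qquad
\mathcal L_i(y)=|Q_i(y)|\,e^{-N(W(y)-W(\lambda_i))},
$$
where $W=W_{\mathbf m}$. Call the configuration **$\mathbf m$-balanced** if its points lie in $\Sigma'$, avoid the barriers, and satisfy
$$
\mathcal L_i(y)\le M:=e^{C_2\kappa\ell}\qquad\text{for all }i\text{ and all }y\in\Sigma'.\tag{8}
$$
The absolute constant $C_2$ is fixed in the next proof. Condition (8) says that moving one eigenvalue cannot lower the energy by much.

**Lemma 5.** *Let $\Phi:\mathbb R^p\to\mathbb R$ be convex. For each value of $\mathbf C$, choose a subgradient $\mathbf m(\mathbf C)$ of $\Phi$ there. Under the probability measure proportional to $e^{\beta N^2\Phi(\mathbf C)}\,d\mathbb P$, the configuration is $\mathbf m(\mathbf C)$-balanced with probability at least $1-1/(2N)$.*

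*Proof.* Let $f$ be the reweighted density, and let $\lambda^{i,y}$ be the configuration with $\lambda_i$ replaced by $y$. The subgradient inequality gives, for almost every $\lambda$ and $y$,
$$
f(\lambda^{i,y})/f(\lambda)\ge\mathcal L_i(y)^\beta,
$$
where $\mathcal L_i$ is formed with $W_{\mathbf m(\mathbf C)}$. By Fubini's theorem,
$$
\int\frac{f(\lambda)}{\pi(1+\lambda_i^2)}\int_\Sigma\mathcal L_i(y)^\beta\,dy\,d\lambda
\le\iint\frac{f(\lambda^{i,y})}{\pi(1+\lambda_i^2)}\,dy\,d\lambda\le1.
$$
Hence, with probability at least $1-1/(2N)$,
$$
\int_\Sigma\mathcal L_i^\beta\le2\pi N^2(1+\lambda_i^2)\qquad\text{for all }i.
$$
We work on this event. For $y\in\Sigma'$, (M) and (6) show that the integral is at least $\frac{\delta}{4N^2}(\mathcal L_i(y)/2e)^\beta$. Therefore
$$
\log\mathcal L_i(y)\le C\kappa\ell+\beta^{-1}\log(1+\lambda_i^2).\tag{9}
$$

It remains to confine the points. Let $\lambda_i$ have the largest modulus, and suppose $\lambda_i=32s$ with $s>2$. The negative case is symmetric. By Chebyshev's lower bound for monic polynomials, some $y\in[1,2]$ satisfies $\prod_{j\ne i}|y-\lambda_j|\ge4^{-(N-1)}$. By (H3),
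$$
\mathcal L_i(y)\ge(\lambda_i/2)^{2N}(8\lambda_i)^{-(N-1)}\ge s^N.
$$
Now (9) gives $(N-2/\beta)\log s\le C\kappa\ell$, which contradicts (H4) for large $C_0$. So all the points lie in $\Sigma'$, and (9) implies (8). $\square$

### 3.4. Determining the counts

**Lemma 6.** *For an $\mathbf m$-balanced configuration, with $W,\mu,F$ as in Section 3.2:*

*(a) $|\lambda_i-\lambda_j|\ge e^{-C\kappa\ell}$ for $i\ne j$;*

*(b) $\big|\log|q(z)|-Nu_\mu(z)\big|\le C\kappa\ell$ for $\operatorname{Im}z\ge\eta$;*

*(c) $G:=\max_{\Sigma'}|q|e^{-NW}\le e^{-NF+C\kappa\ell}$;*

*(d) $\sup_x|\mathcal N_x/N-\mu(-\infty,x]|\le\varepsilon_0:=C_3\kappa\ell^2/N$, with $C_3$ absolute.*

*Proof.* By (6) and (8), $|Q_i|\le eM$ on $J_{\lambda_i}$. By (BW), $|Q_i|\le CM$ on the disc of radius $N\eta$ about $\lambda_i$. Since $Q_i(\lambda_i)=1$, the Schwarz lemma gives
$$
|Q_i(z)|\ge\tfrac12\qquad\text{for }|z-\lambda_i|\le r:=\eta/(CM).\tag{10}
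$$
This proves (a).

Put $v=Nu_\mu-\log|q|$ and $a=NF+\log G$. On $\operatorname{supp}\mu$ we have $u_\mu=W-F$, and hence $v\ge-a$. By (D),
$$
v\ge-a\quad\text{on }\mathbb C\setminus\{\lambda_1,\dots,\lambda_N\}.\tag{11}
$$

For the opposite bound, (8) gives $|q'(\lambda_i)|e^{-NW(\lambda_i)}\ge G/(128M)$. On the circle $|z-\lambda_i|=r$, (10) and (7) therefore yield
$$
\log|q(z)|\ge NW(\lambda_i)+\log\frac{rG}{256M},\qquad Nu_\mu(z)\le NW(\lambda_i)-NF+C.
$$
Thus $v\le-a+C\kappa\ell$ on all these circles. The function $v$ is subharmonic away from the $\lambda_i$ and harmonic at infinity, where it vanishes. By the maximum principle,
$$
v\le-a+C\kappa\ell\quad\text{outside the discs }|z-\lambda_i|<r.\tag{12}
$$

Evaluating (11) and (12) at infinity gives $0\le a\le C\kappa\ell$. This proves (c), and also (b) because $r\le\eta$. Finally, (d) follows from (b), the mass bound in Lemma 4, and Lemma A(b). $\square$

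We take $C_3$ large enough that $\varepsilon_0\ge1/N$. Let $\mathbb P_{\mathbf m}$ be the law reweighted by $e^{\beta N^2\mathbf m\cdot\mathbf C}$. Lemmas 5 and 6, with $\Phi$ linear, give
$$
\mathbb P_{\mathbf m}\big(|\mathbf C-\mathbf c(\mathbf m)|_\infty\le\varepsilon_0\big)\ge1-\frac1{2N},\qquad
|\mathbb E_{\mathbf m}\mathbf C-\mathbf c(\mathbf m)|_\infty\le2\varepsilon_0.\tag{13}
$$
Define the error of the fluid approximation by
$$
\Gamma(\mathbf m)=\log\mathbb E\,e^{\beta N^2\mathbf m\cdot\mathbf C}-\beta N^2\Lambda(\mathbf m).
$$
By (5), its gradient is $\beta N^2(\mathbb E_{\mathbf m}\mathbf C-\mathbf c(\mathbf m))$. Hence
$$
\Gamma(0)=0,\qquad|\Gamma(\mathbf m)-\Gamma(\mathbf m')|\le2\beta N^2\varepsilon_0|\mathbf m-\mathbf m'|_1.\tag{14}
$$
We shall also use the identity
$$
\frac{d\mathbb P}{d\mathbb P_{\mathbf m}}=\exp\big\{\Gamma(\mathbf m)-\beta N^2[\mathbf m\cdot\mathbf C-\Lambda(\mathbf m)]\big\}.\tag{15}
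$$

## 4. Tail distribution of the shifted index numbers

We prove Theorem 1 with $\varepsilon=4\varepsilon_0$.

### 4.1. Upper bound

For $T>0$, consider the convex function
$$
\Phi_T(\mathbf c)=\max_{|\mathbf m|_1\le T}\big[\mathbf m\cdot\mathbf c-\Lambda(\mathbf m)-\varepsilon|\mathbf m|_1\big].
$$
Every maximiser is a subgradient. Choose a maximiser $\mathbf m=\mathbf m(\mathbf C)$ at each value of $\mathbf C$.

Suppose that the configuration is $\mathbf m$-balanced. The function
$$
s\mapsto s\,\mathbf m\cdot\mathbf C-\Lambda(s\mathbf m)-s\varepsilon|\mathbf m|_1
$$
attains its maximum over $[0,1]$ at $s=1$, so its derivative there is nonnegative. By (5) and Lemma 6(d),
$$
\varepsilon|\mathbf m|_1\le\mathbf m\cdot(\mathbf C-\mathbf c(\mathbf m))\le\varepsilon_0|\mathbf m|_1.
$$
This forces $\mathbf m=0$, and so $\Phi_T(\mathbf C)=0$. Lemma 5, applied to $\Phi_T$, therefore gives
$$
1-\frac1{2N}\le\frac{\mathbb P(\Phi_T(\mathbf C)=0)}{\mathbb E\,e^{\beta N^2\Phi_T(\mathbf C)}}.
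$$
Thus $\mathbb E\,e^{\beta N^2\Phi_T(\mathbf C)}\le1+1/N$.

The function $\Psi_\varepsilon$ is convex and lower semicontinuous, and its Legendre transform is $\Lambda+\varepsilon|\cdot|_1$. By the Fenchel–Moreau theorem, $\Phi_T\uparrow\Psi_\varepsilon$ as $T\to\infty$. Monotone convergence proves (2).

### 4.2. Lower bound

We may assume $\Psi(\mathbf c)<\infty$. Since $\mathbf m\cdot\mathbf c-\Lambda(\mathbf m)\le\Psi(\mathbf c)$, the function
$$
\mathbf m\mapsto\mathbf m\cdot\mathbf c-\Lambda(\mathbf m)-3\varepsilon_0|\mathbf m|_1
$$
attains its maximum. At a maximiser,
$$
|\mathbf c-\mathbf c(\mathbf m)|_\infty\le3\varepsilon_0,\qquad
\mathbf m\cdot(\mathbf c-\mathbf c(\mathbf m))=3\varepsilon_0|\mathbf m|_1.
$$
On the event in (13), it follows that
$$
|\mathbf C-\mathbf c|_\infty\le\varepsilon,\qquad
\mathbf m\cdot\mathbf C\le\mathbf m\cdot\mathbf c-2\varepsilon_0|\mathbf m|_1.
$$
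By (14), $\Gamma(\mathbf m)\ge-2\beta N^2\varepsilon_0|\mathbf m|_1$. The two terms containing $|\mathbf m|_1$ cancel in (15), so on this event
$$
\frac{d\mathbb P}{d\mathbb P_{\mathbf m}}\ge e^{-\beta N^2[\mathbf m\cdot\mathbf c-\Lambda(\mathbf m)]}\ge e^{-\beta N^2\Psi(\mathbf c)}.
$$
Together with (13), this proves (3).

The lower bound in (4) follows by taking $\mathbf c\in B^-$. The upper bound follows from (2), since $\Psi_\varepsilon\ge\inf_{B^+}\Psi$ on $B$. $\square$

## 5. Large deviations for exact counts and extreme eigenvalues

### 5.1. Adjusting the counts

Under $\mathbb P_{\mathbf m}$ the counts are already close to those of $\mu_{\mathbf m}$. We estimate the cost of fixing them exactly.

**Lemma 7.** *Let $n_0,\dots,n_p$ be nonnegative integers with sum $N$. Suppose that $|n_j-N\mu_{\mathbf m}(\Sigma_j)|\le1$, and that $n_j=0$ whenever $\mu_{\mathbf m}(\Sigma_j)=0$. Then*
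$$
\mathbb P_{\mathbf m}(\Sigma_j\text{ contains }n_j\text{ eigenvalues for every }j)\ge e^{-C\beta K^2}.
$$

*Proof.* There are at most $(N+1)^p$ vectors of cell counts. By Lemma 5, there is one, say $(n_j')$, such that the configuration is balanced and has these counts with probability at least $\frac12(N+1)^{-p}$. By Lemma 6(d),
$$
h:=\sum_j(n_j'-n_j)_+\le Cp\kappa\ell^2.
$$
Let $\mathcal A$ be this event, with the additional requirement that exactly $(n_j'-n_j)_+$ of $\lambda_1,\dots,\lambda_h$ lie in $\Sigma_j$ for each $j$. By exchangeability,
$$
\mathbb P_{\mathbf m}(\mathcal A)\ge\tfrac12(N+1)^{-p}N^{-h}.
$$

Fix $\lambda\in\mathcal A$. We shall move its first $h$ points to the cells that have too few. By (M), (6) and Lemma 6(c),
$$
|q'(\lambda_i)|e^{-NW(\lambda_i)}\le e^{-NF+C\kappa\ell}.\tag{16}
$$

A cell with $n_j>n_j'$ has positive mass under $\mu=\mu_{\mathbf m}$. Its interior therefore contains some $y\in\operatorname{supp}\mu$. Since $u_\mu(y+i\eta)\ge u_\mu(y)=W(y)-F$, Lemma 6(b) gives
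$$
\log|q(y+i\eta)|\ge N(W(y)-F)-C\kappa\ell.
$$
By (BW), (M) and (6), the cell contains an open interval in $\Sigma'$, of length $\delta/(4N^2)$, on which
$$
|q|e^{-NW}\ge e^{-NF-C\kappa\ell}.\tag{17}
$$

Divide this interval into $2N+1$ equal pieces, and select $n_j-n_j'$ of the even-numbered ones. Doing this in every deficient cell gives $h$ intervals whose lengths and mutual distances are at least $\eta/12$. Choose $y_1,\dots,y_h$, one in each.

If $f$ is the density of $\mathbb P_{\mathbf m}$, then
$$
\left(\frac{f(y_1,\dots,y_h,\lambda_{h+1},\dots,\lambda_N)}{f(\lambda)}\right)^{1/\beta}
=\prod_{i\le h}\frac{|q(y_i)|e^{-NW(y_i)}}{|q'(\lambda_i)|e^{-NW(\lambda_i)}}\cdot
\frac{\prod_{i<k\le h}|y_i-y_k|\,|\lambda_i-\lambda_k|}{\prod_{i,k\le h}|y_i-\lambda_k|}.
$$
By (16), (17) and Lemma 6(a), the right side is at least $e^{-Ch^2\kappa\ell}$. The new configuration has counts $(n_j)$.

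For fixed $\lambda_{h+1},\dots,\lambda_N$, the section of $\mathcal A$ has volume at most $128^h$. Each of its points provides a set of new positions of volume at least $(\eta/12)^h$. Integrating over $\lambda_{h+1},\dots,\lambda_N$, the required probability is at least
$$
(\eta/1536)^h\,e^{-C\beta h^2\kappa\ell}\,\mathbb P_{\mathbf m}(\mathcal A).
$$
This is at least $e^{-C\beta K^2}$, because $\beta\kappa\ge1$. $\square$

### 5.2. Proof of Theorem 2

First let $B=\{\mathbf c\}$, and let $\nu$ attain the infimum defining $\Psi(\mathbf c)$.

*Choosing the multipliers.* Put
$$
\theta_j(\nu)=\inf_{\Sigma_j}(V-u_\nu),\qquad m_j=\theta_{j-1}(\nu)-\theta_j(\nu).
$$
If the restriction $\nu_j$ of $\nu$ to $\Sigma_j$ is nonzero, it minimises the energy in the field $V-u_{\nu-\nu_j}$ among measures of the same mass on that cell. Apply (F) after normalising the mass, and then (BW) as in Lemma 4. This shows that $\nu_j$ has compact support, on which $V-u_\nu=\theta_j(\nu)$.

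Consequently $W_{\mathbf m}-u_\nu$ equals its minimum over $\Sigma$ at $\nu$-almost every point. By convexity, $\nu=\mu_{\mathbf m}$. In particular, $\mathbf m\cdot\mathbf c-\Lambda(\mathbf m)=\Psi(\mathbf c)$. By (15) and Lemma 7,
$$
\log\mathbb P(\mathbf C=\mathbf c)=-\beta N^2\Psi(\mathbf c)+\Gamma(\mathbf m)+O(\beta K^2).\tag{18}
$$

*A reference multiplier.* Apply the same construction to $\mu_0$. It gives a vector $\mathbf m^0$ with $\mu_{\mathbf m^0}=\mu_0$ and $\Lambda(\mathbf m^0)=\mathbf m^0\cdot\mathbf c_\star$. This vector need not be small when some cells lie outside the support.

Every cell charged by $\mu_0$ has $\theta_j(\mu_0)=\theta_{\min}:=\min_i\theta_i(\mu_0)$. For a configuration with cell counts $(n_j)$, summation by parts therefore gives
$$
\mathbf m^0\cdot\mathbf C-\Lambda(\mathbf m^0)=\frac1N\sum_jn_j\,[\theta_j(\mu_0)-\theta_{\min}]\ge0.\tag{19}
$$
Hence $\Gamma(\mathbf m^0)\ge0$.

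Now round the numbers $N\mu_0(\Sigma_j)$ up or down to integers with sum $N$, leaving zeros unchanged. For these counts, (19) vanishes. Their $\mathbb P$-probability is at most one, so (15) and Lemma 7 give
$$
0\le\Gamma(\mathbf m^0)\le C\beta K^2.\tag{20}
$$

*Comparing the multipliers.* Expanding $I$ around its minimiser gives
$$
\Psi(\mathbf c)=\int(V-u_{\mu_0}-\theta_{\min})\,d\nu+\tfrac12\mathcal E(\nu-\mu_0)\ge\tfrac12\mathcal E(\nu-\mu_0).
$$
By Lemma A(a), $|u_\nu-u_{\mu_0}|\le C\sqrt{\ell\Psi(\mathbf c)}$ on $\operatorname{Im}z\ge\eta$.

For $|x|\ge64$, Lemma 4 gives $|u_\nu'(x)|\le2/|x|$. By (H3), the infimum $\theta_j(\nu)$ is thus attained at some $y\in\Sigma_j\cap\Sigma'$. Apply (BW) to $\mu_0$ on an interval of length $\delta$ in $\Sigma_j\cap\Sigma'$ containing $y$. Then
$$
V(y)-\theta_j(\nu)=u_\nu(y)\le u_\nu(y+i\eta)\le V(y)-\theta_j(\mu_0)+C/N+C\sqrt{\ell\Psi(\mathbf c)}.
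$$
The same argument applies with $\nu$ and $\mu_0$ exchanged. Hence
$$
|\mathbf m-\mathbf m^0|_1\le Cp\big(\sqrt{\ell\Psi(\mathbf c)}+1/N\big).
$$
Combining this with (14), (18) and (20), we obtain
$$
\big|\log\mathbb P(\mathbf C=\mathbf c)+\beta N^2\Psi(\mathbf c)\big|\le C\beta\big(KN\sqrt{\Psi(\mathbf c)}+K^2\big).
$$
Taking square roots proves the theorem for a single point.

For general $B$, the probability lies between its largest term and $(N+1)^p$ times that term. Since $p\log(N+1)\le C\beta K^2$, the theorem follows. $\square$

### 5.3. Order statistics of the Gaussian ensemble

Order the eigenvalues increasingly. The function $\Psi(\cdot,x)$ is convex and vanishes at $c_\star(x)$, so it is monotone on each side of that point. Theorem 2 therefore gives the following uniform version of the order statistics formula of [1].

**Corollary 8.** *Fix $\beta,A>0$. For the Gaussian ensemble and large $N$, uniformly in $1\le k\le N$ and $|x|\le N^A$,*
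$$
\sqrt{-\log\mathbb P(\lambda_k\le x)}=N\sqrt{\beta\Psi(k/N,x)}+O(\log^{5/2}N)\qquad\text{if }k\ge Nc_\star(x),
$$
$$
\sqrt{-\log\mathbb P(\lambda_k>x)}=N\sqrt{\beta\Psi((k-1)/N,x)}+O(\log^{5/2}N)\qquad\text{if }k-1\le Nc_\star(x).
$$

For $k=1$, this covers both the tail of speed $N$ and the tail of speed $N^2$, and all intermediate deviations with $N^2\Psi\gg\log^5N$.

With $p=2$, Theorem 2 gives the joint tails of any two eigenvalues. For example, the gap event $\{\lambda_k\le x_1,\ \lambda_{k+1}>x_2\}$ is exactly $\{\mathcal N_{x_1}=\mathcal N_{x_2}=k\}$.

## 6. Typical fluctuations and the size of the shift

Lemmas 5 and 6, with $\Phi=0$, show that
$$
\sup_x|\mathcal N_x-N\mu_0(-\infty,x]|\le C\kappa\ell^2
$$
with probability at least $1-1/(2N)$. For regular one-cut analytic potentials, the maximal deviation in the bulk has order $\log N$ [11, Corollary 1.10]. We now show that a rapidly oscillating potential can produce order $\log^2N$. The eigenvalues will feel an effective step in the potential, while the fluid will not.

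*Proof of Proposition 3.* Constants in this proof may depend on $\beta$, and $N$ is large.

**Step 1: a step in the weight.** Start with $V=0$, for which we may take $\delta=R=1$. Its equilibrium measure is the arcsine law $\sigma$, whose potential is constant on $[-1,1]$.

For small $\tau>0$, let $\pi_\tau$ be the signed measure with density $\tau/x$ on $4\tau\le|x|\le1$. Then $\sigma+\pi_\tau$ is a probability measure, with mass $\frac12-\tau\log\frac1{4\tau}$ on $[-1,0]$. The Fourier transform of $\pi_\tau$ satisfies $|\widehat\pi_\tau(\xi)|\le C\tau\min(\xi,1,1/(\tau\xi))$ for $\xi>0$. Thus
$$
2I(\sigma+\pi_\tau)=\mathcal E(\pi_\tau)=\int_0^\infty|\widehat\pi_\tau(\xi)|^2\,\frac{d\xi}{\xi}\le C\tau^2\log(1/\tau).
$$
For small $m<0$, take $\tau$ to be a sufficiently small multiple of $|m|$. This gives, for some absolute $b>0$,
$$
m\,c(m)\ge\Lambda(m)\ge m/2+b\,m^2\log(1/|m|).
$$
Hence $c(m)\le\frac12-b|m|\log(1/|m|)$.

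Take $m=-A\log N/(\beta N)$, with $A$ a sufficiently large constant. Then $\mathbb P_m$ is the ensemble with weight $N^{-A}$ on $[-1,0]$ and weight $1$ on $(0,1]$. The constant in (13) does not depend on $A$, so
$$
\mathbb P_m\big(\mathcal N_0\le N/2-2\log^2N\big)\to1.\tag{21}
$$

**Step 2: replacing the step by oscillations.** Let $h=N^{-A'}$, with $A'$ a large integer. Choose a continuous, piecewise linear weight $w$ such that:

- $w=1$ on $[0,1]$, and $N^{-A}/2\le w\le1$ everywhere;
- on $[-1,0]$, $w$ has period $h$ and mean $N^{-A}$;
- each period contains an interval of length $hN^{-A}/8$ on which $w=1$;
- its slopes are bounded by a power of $N$.

For example, put such a plateau at each end of the period, join both by ramps of the same length to a constant middle part, and adjust that constant. Set $V_N=-(\beta N)^{-1}\log w$. Its Lipschitz constant is bounded by a power of $N$.

Let $Q$ be a polynomial of degree less than $N$. By (M), the oscillation of $|Q|^\beta$ over a period is at most $C(N^2h)^{\min(\beta,1)}\max_{[-1,0]}|Q|^\beta$. Again by (M), this maximum is at most $CN^2\int_{-1}^0|Q|^\beta$. For large $A'$, therefore,
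$$
\int_{-1}^0|Q|^\beta w=(1+O(N^{-2}))\,N^{-A}\int_{-1}^0|Q|^\beta.
$$
Replace the weight in one variable at a time. The probabilities of $\{\mathcal N_0=k\}$ in the two ensembles then agree up to a factor $1+O(1/N)$, uniformly in $k$. So (21) also holds for the ensemble with potential $V_N$.

**Step 3: the equilibrium count hardly changes.** Divide $[-1,1]$ into intervals of length $h$. Spread the $\sigma$-mass of each uniformly over a subinterval of length $hN^{-A}/8$ on which $V_N=0$. Call the resulting measure $\sigma'$.

Pairs of intervals at distance greater than $\sqrt h$ change the energy by $O(\sqrt h)$ in total. The remaining pairs have total mass $O(h^{1/4})$. They contribute nonnegatively to $\mathcal E(\sigma)$, and $O(h^{1/4}\log N)$ to $\mathcal E(\sigma')$. Thus $\mathcal E(\sigma')\le\mathcal E(\sigma)+N^{-3}$ for large $A'$.

Let $\mu$ be the equilibrium measure of $V_N$. Since $V_N\ge0$ and $\int V_N\,d\sigma'=0$, we have $\mathcal E(\mu)\le\mathcal E(\sigma')$. Hence
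$$
\mathcal E(\mu-\sigma)=\mathcal E(\mu)-\mathcal E(\sigma)\le N^{-3}.
$$
Intervals of length $N^{-2}$ have $\sigma$-mass $O(1/N)$. Both parts of Lemma A, with $\eta=N^{-3}$, now give $Nc_\star=N/2+O(\log N)$. Together with Step 2, this proves the proposition. $\square$

## 7. Summary and future work

Under (H1)–(H4), the Coulomb fluid rate function controls the joint distribution of the shifted index numbers at finite $N$. For general events, the errors are a shift of $O(\kappa\ell^2)$ eigenvalues and a factor $1\pm1/N$, whatever the number of barriers. For exact counts, the exponent is asymptotically correct whenever $N\sqrt\Psi\gg p\kappa^{3/2}\ell^{5/2}$.

Several questions remain. For a fixed smooth potential and arbitrarily many barriers, we do not know whether the shift can be reduced to order $\log N$. We do not claim that the error in Theorem 2 is optimal, and it is too large to describe typical fluctuations. Finally, the hypotheses exclude the logarithmic endpoint singularities of general Wishart and Jacobi ensembles, and the weak confinement of the Cauchy ensemble.

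## Appendix. From energy to potentials, and from potentials to counts

**Lemma A.** *Let $\mu,\nu$ be probability measures on $[-64,64]$, and let $0<\eta\le1$ and $N\ge2$.*

*(a) If both measures have finite energy, then*
$$
|u_\mu(z)-u_\nu(z)|^2\le\mathcal E(\mu-\nu)\log(200/\eta)\qquad(\operatorname{Im}z\ge\eta).
$$

*(b) Suppose that $|u_\mu-u_\nu|\le D$ on $\operatorname{Im}z\ge\eta$, and that every interval of length $N\eta$ has $\mu$-mass at most $b$. Then*
$$
\sup_x|\mu(-\infty,x]-\nu(-\infty,x]|\le C\big(D\log(N/\eta)+b+1/N\big).
$$

*Proof.* (a) First let $|z|\le99$, with $z$ at distance at least $\eta$ from $[-64,64]$. Let $\omega$ be the uniform probability measure on the circle of radius $\eta/2$ about $z$, minus that on the circle of radius $100$ about $0$. Then
$$
\int(u_\mu-u_\nu)\,d\omega=u_\mu(z)-u_\nu(z),\qquad\mathcal E(\omega)=\log(200/\eta).
$$
The energy is a positive quadratic form on measures of total mass zero, so the Cauchy–Schwarz inequality gives the claim. The maximum principle extends it to $|z|>99$.

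(b) For $y>0$, put
$$
\varphi(x,y)=\frac1\pi\int\arg(x+iy-t)\,d(\mu-\nu)(t).
$$
The function $\pi\varphi$ is a harmonic conjugate of $u_\mu-u_\nu$. The interior gradient estimate gives $|\partial_y\varphi|\le CD/y$ for $y\ge2\eta$. Also $|\varphi(x,N)|\le C/N$, because the argument varies by at most $128/N$ over the supports. Therefore
$$
|\varphi(x,2\eta)|\le CD\log(N/\eta)+C/N.
$$
The kernel $\pi^{-1}\arg(x+2i\eta-t)$ lies in $[0,1]$. It differs from $\mathbf 1_{t>x}$ by at most $1/N$ when $|t-x|\ge N\eta$. Hence
$$
\nu[x+N\eta,\infty)\le\mu(x-N\eta,\infty)+|\varphi(x,2\eta)|+2/N,
$$
and the same holds with $\mu$ and $\nu$ exchanged. Shifting $x$ by $\pm N\eta$ and using the mass bound for $\mu$ completes the proof. $\square$
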